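# Dynamic Defender-Attacker Blotto Game on Random Terrain: The Critical Ratio Is of the Order of the Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines, up to constant factors, the resources needed to defend a grid with random obstacles in the dynamic Defender-Attacker Blotto game. The environment is the giant cluster of a $k$-dimensional box of side $2n$, $k\ge2$, whose edges are kept independently with a fixed supercritical probability $p<1$. Edges are undirected and robots may wait. Without obstacles, the critical resource ratio is $2k+1$. We prove that with obstacles it is $\Theta(n)$, with probability tending to one. In the plane, this is the square root of the number of nodes. For horizons $T$ above a power of $\log n$, the ratio is $\Theta(\min\{T,n\})$. The upper bound rests on a deterministic theorem for graphs that are nonexpansive retracts of a normed space up to a power-saving error. Against one attacker robot, our strategy uses indivisible robots and needs only sightings relayed at a bounded speed.

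## I. Introduction

How many robots does it take to defend a large environment? Shishika, Guan, Dorothy and Kumar [1] formalized this question as the dynamic Defender-Attacker Blotto (dDAB) game. Two players move resources over a graph at equal speed, and the Defender must never be outnumbered at any node. They showed that the required resource ratio is at least the maximum outdegree, and that this bound is exact on directed cycles with self-loops. Guan et al. [2] characterized the winning states on any given graph through a recursion on polytopes, and Chen et al. [3] solved the defense of a shortest path under limited sensing. These works do not say how the ratio grows with the size of a cluttered environment. For a grid with random obstacles and $N$ nodes, we know of no earlier bounds beyond the degree bound, which is a constant, and the bound $N$ obtained by occupying every node.

Related pursuit games have been studied in geometric environments. In the spy game, staying close to a *faster* opponent on the $n\times n$ grid takes $\Omega(n^{1+\epsilon})$ guards for some $\epsilon>0$ [4]. On sufficiently dense random geometric graphs, a few cops can catch a robber by imitating continuous pursuit [5]. The dDAB Defender has a different task, since it must occupy every possible next position of its opponent at every step.

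In this work, we find the order of the ratio for supercritical bond percolation in a $k$-dimensional box of side $2n$. For every fixed $k\ge2$ and $p_c<p<1$, with high probability, the ratio needed for indefinite defense is
$$\alpha_\infty=\Theta(n)=\Theta(N^{1/k}).$$
Thus any fixed density of obstacles in this range makes the ratio unbounded. Nevertheless, a vanishing fraction of a full garrison suffices.

The difficulty comes from the equal speeds. A robot that steps into a dead end falls behind a running attacker, so about one robot is used up per step. Its replacement must already be ahead of the attacker. But robots cannot stay ahead by copying the attacker's moves, because they face different obstacles. We surround the attacker with nested rings of moving depots, each supplied by the next larger one. Losing a constant factor at each ring would cost a higher power of $n$. The main point is that the losses can be made summable over all scales.

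Several ingredients are borrowed. Surrounding pursuers that copy an evader's motion and close in when it approaches go back to Pshenichnyi [6]. Our accounting resembles multi-echelon inventory control [7] and network calculus [8]. Sorting random defects by scale is a technique of Gács (see [9]), and modifying an environment next to a shortest path is in the spirit of [10]. The percolation estimates are quoted from [11]–[13].

This paper contributes: (i) a decentralized strategy whose cost is linear in the diameter on bounded-density graphs that are flat in the sense of Definition 3; (ii) a lower bound on general undirected graphs in terms of isometric trees; and (iii) matching bounds on percolation clusters, for indefinite defense and for all horizons above a power of $\log n$ (Theorem 3). Our constants are large, and we do not optimize them.

## II. Problem Formulation

Let $G$ be a finite connected undirected graph with node set $V$ and a self-loop at every node. We write $d$ for its hop distance, $D$ for its diameter, and $\mathcal N(v)=\{w: d(v,w)\le1\}$.

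The Defender and the Attacker hold allocations $\mathbf x_t,\mathbf y_t\in\mathbb R_{\ge0}^V$ with totals $X$ and $Y$. These evolve by
$$\mathbf x_{t+1}=K_t\mathbf x_t,\qquad \mathbf y_{t+1}=F_t\mathbf y_t,$$
where $K_t$ and $F_t$ are column-stochastic and supported on the edges. The Attacker sees $\mathbf x_{t+1}$ before choosing $\mathbf y_{t+1}$. A *breach* occurs at time $t$ if $[\mathbf y_t]_w>[\mathbf x_t]_w$ for some node $w$. As in [2], the Defender chooses its initial allocation after seeing the Attacker's.

**Definition 1.** For $T\in\{1,2,\dots,\infty\}$, the *critical resource ratio* $\alpha_T(G)$ is the infimum of the ratios $X/Y$ for which, whatever $\mathbf y_0$ is, the Defender can prevent every breach up to time $T$.

We design strategies against a single attacker robot. Its walk is denoted $v_0,v_1,\dots$, with $v_t=v_0$ for $t<0$.

**Definition 2.** Consider a team of indivisible robots whose positions at time $t$ depend only on $(v_s)_{s<t}$. The team *guards* $U\subseteq V$ up to time $T$ if, for every walk and every $0\le t\le T$, it occupies all of $U\cap\mathcal N(v_{t-1})$ at time $t$.

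The team is *$\sigma$-local*, where $\sigma\ge1$, if each robot acts only on the following information. It knows the graph, the clock and $v_0$. It can communicate with robots on its own node. It learns $v_s$ at the first time $t\ge s$ at which it is within $\sigma(t-s)$ hops of $v_s$.

In a $\sigma$-local team, sightings of the attacker spread at $\sigma$ hops per step. A robot that has learned $v_s$ has also learned all earlier positions.

The next lemma is the superposition principle of [2].

**Lemma 1.** *If $R$ robots guard $V$ up to time $T$, then $\alpha_T(G)\le R$.*

*Proof.* For each observed move, the Defender picks an admissible $F_t$ with $\mathbf y_{t+1}=F_t\mathbf y_t$. Let $(v_t)$ be the Markov chain with initial law $\mathbf y_0/Y$ and these transitions. Let $\mathbf x_t$ be $Y$ times the expected occupation vector of the team. For $t\ge1$ this is determined by $\mathbf y_0,\dots,\mathbf y_{t-1}$, and the expected edge flows of the team give admissible matrices $K_t$. Finally,
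$$[\mathbf x_t]_w\ge Y\,\mathbb P\big(w\in\mathcal N(v_{t-1})\big)\ge Y\,\mathbb P(v_t=w)=[\mathbf y_t]_w.\qquad\blacksquare$$

Our random environment is defined as follows. Fix $k\ge2$ and $p_c<p<1$, where $p_c$ is the bond percolation threshold of $\mathbb Z^k$. Each edge of $\mathbb Z^k$ is *open* independently with probability $p$. Let $Q=[-n,n]^k\cap\mathbb Z^k$. With probability tending to one as $n\to\infty$ (w.h.p.), exactly one open cluster of $Q$ joins opposite faces, and it has $N=\Theta(n^k)$ nodes [12, Sec. 7.4]. This cluster, with self-loops added, is $G_n$.

**Problem 1.** How does $\alpha_T(G_n)$ grow with $n$ and $T$, and which strategies achieve this growth?

## III. Geometry of the Terrain

We first define the geometric property that the Defender uses. We then show that the nodes of $G_n$ at which it fails are sparse.

### A. Flat Nodes

A *terrain* with parameters $(k,\lambda,\theta)$ consists of a norm $\|\cdot\|$ on $\mathbb R^k$, a graph $G$ with $V\subset\mathbb R^k$, and a map $\psi:\mathbb R^k\to V$ that fixes every node. Here $\lambda\ge1$ is an integer that bounds the norm of every edge, and $0<\theta<1$. Write $\tau^\pm=\tau\pm\tau^{1-\theta}$.

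**Definition 3.** For an integer $\tau\ge2$, a node $w$ is *$\tau$-regular* if the following hold for all nodes $v,v'$ and points $z,z'$ in the norm ball of radius $\tau^2$ about $w$:

- **(R1)** if $d(v,v')\le\tau$, then $\|v-v'\|\le\tau^+$;
- **(R2)** if $\|z-z'\|\le\tau^-$, then $d(\psi(z),\psi(z'))\le\tau$.

The node is *$S$-flat* if it is $\tau$-regular for every integer $\tau\ge S$.

Condition (R1) says that the attacker is not much faster than the norm allows, and (R2) says that the defenders are not much slower. Since $\psi$ is defined everywhere, (R2) also restricts the overall shape of the environment. By cutting a segment into pieces, (R2) gives
$$d(\psi(z),\psi(z'))\le\tau\big\lceil\|z-z'\|/\tau^-\big\rceil\tag{1}$$
for all $z,z'$ in the same ball.

### B. The Cluster as a Terrain

In the rest of this section, constants depend only on $k$ and $p$, and unqualified distances refer to the maximum norm $|\cdot|$. For $z\in\mathbb Z^k$, let $z^*$ be the $\ell_1$-nearest vertex of the infinite open cluster, with ties broken by a fixed translation-invariant rule. Let $d^*(z,z')$ be the length of a shortest open path between $z^*$ and $z'^*$.

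**Fact 1.** *There are constants $c,C>0$ and a norm $\|\cdot\|\ge\|\cdot\|_1$, invariant under permutations and sign changes of the coordinates, such that the following hold for all $z\in\mathbb Z^k$ and integers $L\ge1$.*

*(a) [11, Thm. 1.2]* $\ \mathbb P\big(\big|d^*(0,z)-\|z\|\big|>\|z\|^{3/4}\big)\le C\exp(-c\|z\|^{1/4})$.

*(b) [11, Sec. 2.1] With probability at least $1-Ce^{-cL}$, we have $|0^*|\le L$, and the cluster of $0$ is infinite if it reaches distance $L$ from $0$.*

*(c) [12, Sec. 7.4], [13, Sec. 4] With probability at least $1-Ce^{-cL}$, the open subgraph of $[-L,L]^k$ has a cluster joining every pair of opposite faces, and no other cluster of diameter at least $L/4$.*

We use this norm, with $\lambda=\lceil\|e_1\|\rceil$ and $\theta=1/10$. Note that $|z|\le\|z\|\le k\lambda|z|$. Let $\pi$ be the coordinatewise projection onto $[-n,n]^k$, and let $\psi(z)$ be a node of $G_n$ nearest to $\pi(z)$. A norm invariant under sign changes is nondecreasing in the absolute value of each coordinate. Hence coordinatewise projection onto any box is nonexpansive for $\|\cdot\|$.

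**Lemma 2.** *Let $\beta=1/(8k)$. There is a constant $\tau_*$ such that, for large $n$, every $w\in Q$ and every integer $\tau\in[\tau_*,n^{3/2}]$, there is an event $E(w,\tau)$ with these properties:*

1. *it depends only on the edges within distance $\tau^3$ of $w$;*
2. *if it holds and $w$ is a node of $G_n$, then $w$ is $\tau$-regular;*
3. *it fails with probability at most $\exp(-\tau^\beta)$.*

*Proof.* Put $L=\lceil\tau^{1/(4k)}\rceil$, $\rho=\sqrt\tau$, and $\Omega=\{z\in[-n,n]^k:|z-w|\le2\tau^2\}$. Call a vertex of $Q$ *anchored* if an open path in $Q$ joins it to a vertex at distance $L$. Let $E(w,\tau)$ be the event that:

- **(E1)** every open path in $Q$ that starts in $\Omega$ and has at most $\tau$ edges has endpoints $v,v'$ with $\|v-v'\|\le\tau^+$;
- **(E2)** every point of $\Omega$ is within distance $2L$ of an anchored vertex;
- **(E3)** any two anchored $v,v'\in\Omega$ with $\|v-v'\|\le\tau-\frac12\tau^{9/10}$ are joined in $Q$ by an open path with at most $\tau$ edges.

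Property 1 is immediate.

*Property 2.* Condition (E1) gives (R1). Every node of $G_n$ is anchored, because $G_n$ crosses $Q$. Let $\|z-w\|\le\tau^2$. Applying (E2) along the segment from $w$ to $\pi(z)$ gives a chain of anchored vertices of $\Omega$, with consecutive ones within distance $5L$. The chain starts at $w$ and ends within $2L$ of $\pi(z)$. By (E3), it lies in $G_n$. Therefore $|\psi(z)-\pi(z)|\le2L$. For $z,z'$ as in (R2), we obtain
$$\|\psi(z)-\psi(z')\|\le\tau^-+4k\lambda L\le\tau-\tfrac12\tau^{9/10},$$
and (E3) gives (R2).

*Property 3.* Within distance $3\tau^2$ of $w$, apply Fact 1(a) to all pairs with $\|z-z'\|\ge\rho/2$, Fact 1(b) to all vertices, and Fact 1(c) to all lattice cubes of radius $L$ or $4L$. There are polynomially many such events in $\tau$. For large $\tau$, all the good outcomes therefore occur with probability at least $1-\exp(-\tau^\beta)$. We show that they imply (E1)–(E3).

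Suppose a path violates (E1). By (b), its endpoints are in the infinite cluster. Since $\|v-v'\|\le\lambda\tau$, (a) gives $\|v-v'\|\le\tau+(\lambda\tau)^{3/4}\le\tau^+$, a contradiction.

Condition (E2) follows from (c) for cubes of radius $L$ contained in $Q$.

For (E3), first take two anchored vertices within distance $5L$. Their anchoring paths, stopped on reaching distance $L$, fit in a common cube of radius $4L$ contained in $Q$. By (c), the two vertices are joined inside that cube, by a path with $O(L^k)$ edges. Chaining along a segment gives the following.

> $(*)$ Anchored vertices within distance $O(\rho)$ of each other and of $\Omega$ are joined in $Q$ by an open path with $O(\rho L^{k-1})=O(\tau^{3/4})$ edges.

Now let $v,v'$ be as in (E3), and let $z,z'$ be their projections onto the inner box $[-n+4\rho,n-4\rho]^k$. Then $\|z-z'\|\le\|v-v'\|$. If $\|z-z'\|<\rho$, then $(*)$ suffices.

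Otherwise, cut the segment $[z,z']$ into $q=\lfloor\|z-z'\|/\rho\rfloor\le\rho$ equal pieces, and round the cut points to lattice vertices $z_0,\dots,z_q$. By (a), $z_i^*$ and $z_{i+1}^*$ are joined by an open path with at most
$$\|z-z'\|/q+O(\rho^{3/4})\le3\rho$$
edges. By (b), this path starts within distance $L+1$ of the inner box, so it stays in $Q$. The vertices $z_0^*$ and $z_q^*$ are anchored, and $(*)$ joins them to $v$ and $v'$. The total length is at most $\|v-v'\|+O(\tau^{7/8})\le\tau$. $\blacksquare$

### C. Sorting the Nodes by Scale

Lemma 2 does not make all nodes flat from a constant scale on. We therefore split the nodes into classes, so that classes with a large flatness scale are sparse.

**Lemma 3.** *Fix $S_0$. There is $C=C(k,p,S_0)$ such that w.h.p. $G_n$ has diameter $D\le Cn$, and its nodes split into sets $U_0,\dots,U_{b_*}$ with the following properties. For some integers $S_b\in[S_0,(\log n)^C]$ and $M_b\ge1$:*

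1. *every node of $U_b$ is $S_b$-flat;*
2. *every norm ball of radius $150\lambda S_b$ contains at most $M_b$ nodes of $U_b$;*
3. *$\sum_bM_b/S_b\le C$.*

*Proof.* W.h.p. $E(w,n)$ holds for all $w\in Q$, and then (1) gives $D=O(n)$. For $\tau>n^{3/2}$ we then have $\tau\ge\lambda D$, so (R1) and (R2) hold trivially.

Let $r_0$ be a large constant integer and $r_{b+1}=r_b^{4k+2}$. Set $Z_0=\emptyset$. Put $w\in Q$ in $Z_{b+1}$ if either of the following occurs:

- $E(w,\tau)$ fails for some $\tau\in[r_b,r_{b+1})$ with $\tau\le n^{3/2}$;
- within distance $r_{b+1}^2$ of $w$, there are $r_b$ vertices of $Z_b$ whose pairwise distances exceed $2r_b^4$.

By induction, the event $\{w\in Z_b\}$ depends only on the edges within distance $r_b^4$ of $w$. The $r_b$ events in the second case are therefore independent. Hence $q_b=\max_w\mathbb P(w\in Z_b)$ satisfies
$$q_{b+1}\le r_{b+1}\exp(-r_b^\beta)+\big((3r_{b+1}^2)^kq_b\big)^{r_b}.$$
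It follows by induction that $q_{b+1}\le\exp(-r_b^{\beta/2})$ when $r_0$ is large. Indeed, $q_0=0$. For $b\ge1$, the number $r_{b+1}$ is a fixed power of $r_{b-1}$, so the inductive hypothesis gives $(3r_{b+1}^2)^kq_b\le1/e$.

Let $b_*$ be the first index with $r_{b_*}\ge(\log n)^{4/\beta}$. By a union bound, w.h.p. $Z_b$ is empty for all $b>b_*$. Assign a node $w$ to $U_b$, where $b$ is the least index with $w\notin Z_{b+1}\cup Z_{b+2}\cup\cdots$. Set $S_b=r_{b+1}$, which is at most a fixed power of $\log n$. For $w\in U_b$, the event $E(w,\tau)$ holds for all $\tau\in[r_b,n^{3/2}]$. This proves property 1.

For property 2, take $M_0=(300\lambda S_0'+1)^k$ with $S_0'=r_1$, which bounds the number of all lattice points in the ball. For $b\ge1$ we have $U_b\subseteq Z_b$. A ball of radius $150\lambda S_b$ that contains some $w\in U_b$ lies within distance $r_{b+1}^2$ of $w$. Since $w\notin Z_{b+1}$, the vertices of $Z_b$ in that region are covered by fewer than $r_b$ cubes of radius $2r_b^4$. So we may take $M_b=r_b(5r_b^4)^k$. Then $M_b/S_b=5^k/r_b$ for $b\ge1$, which gives property 3. $\blacksquare$

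## IV. Supply Rings

We now construct a plan for *tokens*, which are points of $\mathbb R^k$ with no speed limit. In Section V, robots will follow the tokens where the terrain permits.

Fix any terrain, a horizon $T$, and integers $S,M\ge1$. Fix a set $U\subseteq V$ with at most $M$ nodes in every norm ball of radius $150\lambda S$. We assume that $S$ is large, and that the attacker stays within $\min\{T,D\}$ hops of $v_0$. Here and in Section V-A, "large" and $O(\cdot)$ depend only on $(k,\lambda,\theta)$.

### A. Construction

By a volume argument, there are unit vectors $u_1,\dots,u_m$, with $m=9^k$, such that every unit vector is within $1/4$ of one of them. For $z\ne0$, let $\operatorname{dir}(z)$ be the first $i$ with $\big\|u_i-z/\|z\|\big\|\le1/4$. Set $\operatorname{dir}(0)=1$, and put
$$A=64\lambda,\qquad\kappa=32m^2,\qquad P=2A\kappa,\qquad f=M/S.$$
Ring $j$ has the following integer parameters.

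| Parameter | Value |
|---|---|
| duration of a move | $\tau_j=\kappa^jS$ |
| radius | $s_j=A\tau_j$ |
| review period | $H_j=mP\tau_j=2mA\tau_{j+1}$ |
| length of duty | $\Lambda_j=\lceil\tau_j^{\theta/2}\rceil H_j$ |
| stock level | $B_j=5fH_j$ |

Let $J\ge0$ be the least index with $\tau_J\ge\min\{T,D\}$. Set $t_J=\tau_J$, and $t_j=t_{j+1}+H_j$ for $j<J$. Ring $j$ has $m$ *depots*. It accepts orders at the multiples of $\tau_j$ from time $t_j$ on. An order removes tokens from a specified depot. All choices among tokens follow a fixed rule.

**The outer ring.** Ring $J$ has the fixed center $a(t)=v_0$. Its depot $i$ is at $v_0+s_Ju_i$ and creates tokens on demand.

**The moving rings.** For $j<J$, ring $j$ works in *shifts*. Shift $\nu=0,1,\dots$ opens empty at time $t'=t_{j+1}+\nu\Lambda_j$. After a preparation time $H_j$, it receives all orders placed on ring $j$ during
$$[\,t_j+\nu\Lambda_j,\ t_j+(\nu+1)\Lambda_j\,).$$
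It then closes and discards its tokens.

Write $\tau=\tau_j$ and $\eta=2\tau^{-\theta}$. At a multiple $t$ of $\tau$, the center of the shift is
$$a(t)=\eta\,v_{t'-2\tau}+(1-\eta)\,v_{t-2\tau}.\tag{2}$$
So the center copies the attacker with a delay, at slightly reduced speed. Depot $i'$ is at $a(t)+s_ju_{i'}$. For each pair $(i,i')$, a *lane* carries tokens from depot $i$ of ring $j+1$ to depot $i'$ of this shift.

> **Algorithm 1: A shift of ring $j$, at a multiple $t$ of $\tau$ before it closes**
>
> 1. *Review.* If $H_j$ divides $t-t'$, consider each depot $i'$ that holds fewer than $B_j$ tokens. For every $i$, bring lane $(i,i')$ up to $B_j$ tokens by ordering from depot $i$ of ring $j+1$. A token that enters at position $z$ receives the *stride* $g=(a(t)+s_ju_{i'}-z)/P$.
> 2. *Deliver.* Fill the orders received at time $t$.
> 3. *Move.* Let $\Delta=v_{t-\tau}-v_{t-2\tau}$. Between times $t$ and $t+\tau$, displace every token by $(1-\eta)\Delta$. Each token in a lane $(i,i')$ with $i=\operatorname{dir}(\Delta)$ is also displaced by its stride. After $P$ strides, a token is at its depot and joins it.

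**The sentries.** At each multiple $t\ge t_0$ of $S$, consider every $w\in U$ with $\|w-v_{t-S}\|\le\frac94s_0$. Order one token from depot $\operatorname{dir}(w-v_{t-S})$ of ring $0$. This token becomes a *sentry*. It goes to $w$ by time $t+2s_0$, stays through time $t+2s_0+S$, and is then discarded. Since $\frac94s_0=144\lambda S$, at most $M$ sentries are ordered at a time.

### B. Inventory

A depot orders from all $m$ directions, because the attacker decides which lanes advance. Tokens in the other lanes remain available for later, so this does not multiply the demand by $m$. Let $W_j(I)$ be the number of tokens ordered from ring $j$ during a half-open time interval $I$ of length $|I|$.

**Lemma 4.** *Every order is filled, a shift of ring $j$ never holds more than $2m^2B_j$ tokens, and*
$$W_j(I)\le2f|I|+fH_j\qquad(0\le j\le J).$$

*Proof.* Put $f_j=f\big(1+10m^2\sum_{i<j}\tau_i^{-\theta/2}\big)$. For large $S$, we have $f_j\le2f$ for all $j$. We prove by induction that
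$$W_j(I)\le f_j|I|+fH_j.\tag{3}$$
For $j=0$, this follows from $W_0(I)\le M(|I|/S+1)$. Assume (3) for some $j<J$. While analyzing ring $j$, we treat ring $j+1$ as inexhaustible. The next step of the induction, or the definition of ring $J$, justifies this.

*Orders are filled.* Fix a depot and a review time $t$. By (3), at most $5fH_j=B_j$ tokens are ordered during $[t,t+2H_j)$. If the depot holds at least $B_j$ tokens at the review, it can fill all these orders.

Otherwise, each of its $m$ lanes holds $B_j$ tokens after the review. Among the next $mP$ moves, some index occurs as $\operatorname{dir}(\Delta)$ at least $P$ times. The corresponding lane delivers all its $B_j$ tokens by time $t+H_j$.

In both cases, the orders in $[t+H_j,t+2H_j)$ are filled. These intervals cover the duty of the shift.

*Stock is bounded.* A lane never holds more than $B_j$ tokens. The total in a depot and its lanes increases only at a review where the depot holds fewer than $B_j$. That total is therefore at most $(m+1)B_j$, and the shift holds at most $2m^2B_j$ tokens.

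*Demand on the next ring.* A token that a shift orders during $I$ is either passed on during $I$, or is still held when $I$ ends or the shift closes. At most $|I|/\Lambda_j+3$ shifts are open during $I$. Hence
$$
\begin{aligned}
W_{j+1}(I)&\le W_j(I)+2m^2B_j\big(|I|/\Lambda_j+3\big)\\
&\le\big(f_j+10m^2f\tau_j^{-\theta/2}\big)|I|+(1+30m^2)fH_j.
\end{aligned}
$$
Since $1+30m^2\le\kappa$, this proves (3) for $j+1$. $\blacksquare$

### C. Speed and Information

**Lemma 5.** *At the multiples $t$ of $\tau_j$, every center of ring $j$ satisfies*
$$\|a(t)-v_t\|\le3\lambda\tau_j,\tag{4}$$
*and every token of ring $j$ is within $O(\tau_j)$ of $v_t$. If $\|\Delta\|\le\tau_j^+$ in a move of Algorithm 1, then each token is displaced by at most $\tau_j^-$.*

*Proof.* For $j=J$, (4) follows from the choice of $J$. For $j<J$, write $\tau=\tau_j$. A shift lasts at most $2\Lambda_j$ steps, and $2\eta\Lambda_j=O(\tau^{1-\theta/2})\le\tau$. So (2) gives $\|a(t)-v_t\|\le2\lambda\tau+2\lambda\eta\Lambda_j\le3\lambda\tau$.

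A token enters lane $(i,i')$ at $a'(t)+s_{j+1}u_i$, where $a'$ is a center of ring $j+1$. Since $s_{j+1}/P=\tau/2$, its stride is
$$g=-\frac\tau2(u_i+e),\qquad\|e\|\le\frac{6\lambda\tau_{j+1}+s_j}{s_{j+1}}\le\frac14.$$
In particular, every token stays within $s_j+P\tau=O(\tau)$ of its center.

Now suppose $\|\Delta\|\le\tau^+$, and write $(1-\eta)\Delta=ru$ with $r\ge0$ and $\|u\|=1$. Take $u=u_1$ if $r=0$. Then $r\le(1-2\tau^{-\theta})\tau^+\le\tau^-$, which settles the tokens that make no stride. For the others, $\|u-u_i\|\le1/4$, so
$$\|ru+g\|\le\Big|r-\frac\tau2\Big|+\frac\tau2\Big(\frac14+\frac14\Big)\le\frac{3\tau}4\le\tau^-.\qquad\blacksquare$$

Consider a token that is in ring $j$ at a multiple $t$ of $\tau_j$, before the orders of that time are filled. A token created at time $t$ counts as being in ring $J$. Its *instruction* states whether it is created, kept, passed on or discarded, and gives its next destination.

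**Lemma 6.** *This instruction is determined by the positions $v_s$ with $s\le t-\tau_{j-1}$, where $\tau_{-1}=S$.*

*Proof.* The contents of a moving ring $i$ just before the events of time $t$ were fixed by decisions made at or before time $t-\tau_i$. The orders on ring $j$ at time $t$ depend only on these contents for ring $j-1$, or on $v_{t-S}$ if $j=0$. The centers, strides and moves in rings $j$ and $j-1$ use no position later than $v_{t-\tau_{j-1}}$. $\blacksquare$

## V. Strategies and Winning Conditions

### A. Defender Winning Scenario

Robots may be unable to follow their tokens through irregular parts of the terrain. The next proof shows that such failures never affect a sentry needed at a flat node.

**Theorem 1 (Flat Terrain).** *For all $(k,\lambda,\theta)$ there are constants $S_{\min}$ and $C$ with the following property. In a terrain with these parameters, let $S\ge S_{\min}$ and $M\ge1$ be integers. Let $U$ be a set of $S$-flat nodes with at most $M$ nodes in every norm ball of radius $150\lambda S$. Then for every $T\le\infty$, a $C$-local team of at most*
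$$CM\Big(1+\frac{\min\{T,D\}}S\Big)$$
*robots guards $U$ up to time $T$.*

*Proof.* Put $t_*=t_0+2s_0+1=O(\tau_J)$. Shift the clock so that the game starts at time $t_*$. The Defender simulates the earlier steps with the attacker resting at $v_0$, and uses the outcome as its initial placement. The standing assumption of Section IV then holds up to time $t_*+T$.

*The strategy.* Keep a pool of robots at each of the $m$ nodes $\psi(v_0+s_Ju_i)$. When a token is created, an idle robot of the corresponding pool adopts it. When the token moves from $z$ to $z'$, the robot takes a shortest path from $\psi(z)$ to $\psi(z')$ and waits. This includes the trip of a sentry to $w=\psi(w)$. When the token is discarded, the robot returns to its pool.

Each robot computes its instructions from the attacker positions it has learned. It abandons its token and returns early if a path is too long for the time allowed, or if it lacks the positions listed in Lemma 6. Likewise, a token is not adopted if its pool lacks those positions. Tokens without robots remain in the plan, so Section IV is unaffected.

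*The number of robots.* If $T<D$, Lemma 4 shows that only $O(f\tau_J)$ tokens are ever created.

Suppose $T\ge D$. At most two shifts of each ring are open at once, so the number of tokens in existence is at most
$$\sum_{j<J}4m^2B_j+(2A+2)M=O(f\tau_J).$$
A robot that is not idle at time $t$ had a token at some time in $[t-D,t]$. By Lemma 4, $O(f\tau_J)$ tokens are created in that interval.

In both cases, pools of size $O(f\tau_J)$ never run out. Since $\tau_J\le S+\kappa\min\{T,D\}$, the team has the claimed size.

*A sentry is ordered.* Let $t_*\le t''\le t_*+T$ and $w\in U\cap\mathcal N(v_{t''-1})$. Choose the multiple $t\ge t_0$ of $S$ with
$$t+2s_0<t''\le t+2s_0+S.$$
A walk of at most $(2A+2)S$ steps joins $v_{t-S}$ to $w$, and it stays within norm distance $S^2$ of $w$. Applying (R1) to its pieces gives
$$r:=\|w-v_{t-S}\|\le(2A+2)S^+\le\tfrac94s_0.$$
So a sentry for $w$ is ordered at time $t$, and the order is filled by Lemma 4.

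*Its token still has a robot.* This token has passed through rings $J,J-1,\dots,0$, and it spent at most $2\Lambda_i$ steps in each moving ring $i$. Every moment that it spent in ring $j$ therefore precedes $t''$ by at most
$$2s_0+S+\sum_{i\le j}2\Lambda_i=O(\tau_j^{1+\theta/2}).$$
Consider the token's positions in ring $j$, and the attacker's positions from $2\tau_j$ steps before the token entered that ring until time $t''-1$. By the edge bound $\lambda$ and Lemma 5, all of them are within norm distance $O(\tau_j^{1+\theta/2})\le\tau_j^2$ of $w$.

The node $w$ is $\tau_j$-regular. Thus (R1) gives $\|\Delta\|\le\tau_j^+$ for each move of this token in ring $j$. By Lemma 5 and (R2), a robot can complete each such move in $\tau_j$ steps.

At an instruction time $s$ in ring $j$, let $z$ be the token's position. Lemma 5 and (1) give
$$d\big(\psi(z),v_{s-\tau_{j-1}}\big)=O(\tau_j)=O(\tau_{j-1}).$$
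So for a large enough constant $\sigma$, the positions required by Lemma 6 have arrived. Hence the token is adopted in ring $J$, and it is not abandoned in any ring.

*The robot arrives in time.* The sentry starts at $z=a(t)+s_0u_i$, where $i=\operatorname{dir}(w-v_{t-S})$. By (4), $\|a(t)-v_{t-S}\|\le4\lambda S=s_0/16$. Therefore
$$\|z-w\|\le\frac{s_0}{16}+\frac{s_0}4+|r-s_0|\le\frac{25}{16}s_0\le2AS^-.$$
By (1), $d(\psi(z),w)\le2AS=2s_0$. The robot reaches $w$ by time $t+2s_0$ and occupies it at time $t''$. $\blacksquare$

Taking $U=V$ in Theorem 1 and applying Lemma 1 gives $\alpha_\infty=O(D)$ on every family of $S$-flat terrains with fixed $k,\lambda,\theta,S$ and $M$.

**Remark 1.** For $T=\infty$, the initial placement affects only the first $O(D+S)$ steps. From arbitrary positions, the robots can reach their pools by time $t_J\ge D$. The proof then shows that they guard $U$ from time $t_*$ on, however the attacker has moved.

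### B. Attacker Winning Scenario

A subtree of $G$ is *isometric* if distances within it equal distances in $G$. A *leaf* of a rooted tree is a node without children.

**Theorem 2 (Isometric Tree).** *If $G$ contains a rooted isometric tree of depth at most $T$ with $\ell$ leaves, then $\alpha_T(G)\ge\ell$.*

*Proof.* For a tree node $v$, let $\ell(v)$ be the number of leaves in its subtree. Let $\mathcal A(v)=V$ if $v$ is the root, and otherwise let
$$\mathcal A(v)=\{w:\ d(w,z)\le d(v,z)\text{ for some leaf }z\text{ in the subtree of }v\}.$$
If $v'$ is a child of $v$, then every node within one hop of $\mathcal A(v')$ lies in $\mathcal A(v)$.

For distinct children $v',v''$, the sets $\mathcal A(v')$ and $\mathcal A(v'')$ are disjoint. Indeed, a common node would give leaves $z',z''$ below them with $d(z',z'')\le d(v',z')+d(v'',z'')$. The right side is two less than their distance in the tree.

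Suppose $X<\ell Y$. The Attacker starts at the root and keeps its resource together. It maintains the invariant that, when it is at $v$, the Defender has less than $\ell(v)Y$ in $\mathcal A(v)$. After the Defender's move, the disjoint sets of the children together hold less than $\ell(v)Y$. So some child satisfies the invariant, and the Attacker moves there. At a leaf $v$, the invariant implies that $v$ holds less than $Y$, which is a breach. $\blacksquare$

A *dead end* is a node with exactly one neighbor other than itself.

**Lemma 7.** *There is $c=c(k,p)>0$ such that w.h.p. some shortest path of $G_n$ is adjacent to at least $cn$ dead ends that are not on it.*

*Proof.* Let $\Gamma$ be the shortest open path in $Q$ between the two faces on which the first coordinate is $\pm n$. Break ties by a fixed ordering of paths. By Lemma 3, w.h.p. $\Gamma$ exists, lies in $G_n$, and has at most $C_0n$ edges for a constant $C_0$. It is a shortest path between its endpoints.

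Condition on $\Gamma=\gamma$, where $\gamma$ has at most $C_0n$ edges. Consider the slices of $Q$ on which the first coordinate is an even integer $i$ with $|i|<n$. The path meets every slice and fills at most $C_0$ of them. Each slice is connected in the lattice. For large $n$, we can therefore choose, in at least $n/2$ slices, a vertex $z_i\notin\gamma$ and a lattice edge from $z_i$ to $\gamma$. The sets of edges incident to different $z_i$ are disjoint.

Call $z_i$ *successful* if its chosen edge is open and its other edges in $Q$ are closed. Suppose that $\Gamma=\gamma$, and reset the edges at $z_i$ to this pattern. The path $\gamma$ stays open. No new self-avoiding path between the two faces appears, because $z_i$ is now a dead end and lies on neither face. So $\Gamma=\gamma$ still holds.

Consequently, given $\Gamma=\gamma$ and all edges not incident to $z_i$, the vertex $z_i$ is successful with probability at least $\delta=p(1-p)^{2k-1}$. The number of successes thus dominates a binomial variable with parameters $\lceil n/2\rceil$ and $\delta$. It is at least $\delta n/4$ with probability tending to one, uniformly in $\gamma$. $\blacksquare$

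### C. The Critical Ratio

We can now answer Problem 1.

**Theorem 3 (Random Terrain).** *Fix $k\ge2$ and $p_c<p<1$. There are constants $c,C>0$ such that w.h.p., simultaneously for all $T\in\{1,2,\dots,\infty\}$,*
$$c\min\{T,n\}\ \le\ \alpha_T(G_n)\ \le\ C\big(\min\{T,n\}+(\log n)^C\big).$$
*In particular, $\alpha_\infty(G_n)=\Theta(n)=\Theta(N^{1/k})$. Against one attacker robot, the upper bound is achieved by a $C$-local team of indivisible robots.*

*Proof.* Apply Lemma 3 with the constant $S_{\min}$ of Theorem 1 as the lower bound on the scales. Give each class $U_b$ its own team from Theorem 1. Together these teams guard $V$, and their total size is at most a constant times
$$\sum_b\frac{M_b}{S_b}\big(S_b+\min\{T,D\}\big)=O\big((\log n)^C+\min\{T,n\}\big).$$
Lemma 1 gives the upper bound.

For the lower bound, it suffices to treat $T\le n$, since $\alpha_T$ is nondecreasing in $T$. Cut the path of Lemma 7 into $O(n/T)$ pieces, each with at most $T$ nodes. One piece is adjacent to $\Omega(T)$ of the dead ends. Together with them, it forms an isometric tree, which has depth at most $T$ when rooted at an end of the piece. Theorem 2 completes the proof. $\blacksquare$

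## VI. Illustrative Examples

The following examples show the roles of the obstacles and of flatness.

### A. Grid without Obstacles

Let $p=1$. For each $e\in\{0,\pm e_1,\dots,\pm e_k\}$, keep a robot at $\pi(v_{t-1}+e)$ at time $t$. Each robot moves at most one hop per step, and together they occupy $\mathcal N(v_{t-1})$. With Lemma 1 and the degree bound of [1], this gives $\alpha_\infty=2k+1$.

In the plane, five robots therefore suffice against one attacker, whatever the size of the grid. Now block each passage independently with probability $0.01$. No degree increases, yet by Theorem 3 the ratio becomes $\Theta(\sqrt N)$ w.h.p.

### B. Bounded Distortion Is Not Enough

Flatness cannot be replaced by agreement with a norm up to a constant factor. Consider the Vicsek sets [14] in $\mathbb Z^2$:
$$V_0=\{0\},\qquad V_{j+1}=V_j+3^j\{0,\pm e_1,\pm e_2\}.$$
By induction, $V_j$ induces a tree of radius $(3^j-1)/2$ about the origin. The tree $V_{j+1}$ consists of five copies of $V_j$, with each outer copy joined to the central one by an edge between their tips. For $j\ge1$, the tree $V_j$ has $2\cdot5^{j-1}+2$ leaves.

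The tree distance from a node to the east tip is at most three times their horizontal separation. In $V_{j+1}$, this holds by induction in the east copy. It holds elsewhere because the separation is at least $3^j$ and the diameter is less than $3^{j+1}$. The same applies to the other tips.

It follows that all tree distances are at most three times the $\ell_1$ distance. For two nodes in the same copy, use induction. For nodes in the central copy and an outer copy, use the bound for tips twice. Nodes in different outer copies are at $\ell_1$ distance greater than $3^j$, so the diameter bound applies.

Take the $3^j\times3^j$ grid containing $V_j$, and replace each edge outside the tree by a path of three edges. Distances between grid points change by a factor of at most three. By the preceding bound, no excursion along replaced edges is a shortcut, so the tree is isometric. Theorem 2 gives
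$$\alpha_\infty\ge2\cdot5^{j-1}=\Omega\big(D^{\log_35}\big),\qquad\log_35>1.46.$$
This mildly distorted grid thus needs polynomially more resources than a random one of the same size.

## VII. Conclusion

We showed that the critical ratio of the dDAB game on a supercritical percolation cluster in a box, with $p<1$, has the order of the diameter with high probability. The Attacker forces this cost by running along a shortest path lined with dead ends. The Defender matches it with nested supply rings, whose losses are summable because graph distances approach a norm with a power-saving error. Indivisible robots and a bounded communication speed do not change this order against a single attacker robot.

*Future work.* Our bounds do not match for horizons below a power of $\log n$. We also do not know whether $\alpha_\infty(G_n)/n$ converges, or how it behaves as $p$ approaches $p_c$ or $1$. Finally, our robots know the map, and the attacker is sighted wherever it goes. The case in which only the robots themselves can sense remains open.
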